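\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\biboptions{authoryear}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\begin{frontmatter}

\title{A Clipping Proof of the Fragment-to-Arc Reduction for the Electric Autonomous Dial-A-Ride Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Electric Autonomous Dial-A-Ride Problem (E-ADARP) asks for shared rides that respect time windows, ride time limits, and battery limits. The branch-and-price algorithm of Su, Dupin, Parragh, and Puchinger replaces each fragment of a route by one arc. Its exactness rests on two theorems: (i) two easily computed schedules determine the start and end times of all excess-user-ride-time optimal schedules of a fragment; (ii) a route is feasible if and only if its image in the reduced graph is feasible. This paper gives a short, self-contained proof of both. We subtract the cumulative travel and service times from a feasible schedule and clip the resulting numbers to an interval. Clipping respects the time windows, lengthens no ride, and produces a schedule that starts no earlier and ends no later. This one operation replaces the two exchange arguments and the separate case analysis of the original proof. It also shows that the minimum excess user ride time of a route is the sum of those of its fragments.
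\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

In the Dial-A-Ride Problem (DARP), vehicles carry users from their origins to their destinations subject to time windows and maximum ride times. The Electric Autonomous DARP (E-ADARP) of \cite{bongiovanni2019} adds batteries and partial recharging, and it includes the total excess user ride time in the objective. Timing decisions then appear to compete, because a schedule that suits the users on board might leave too little time for recharging or for later requests.

\cite{su2024} show that this conflict does not arise. They cut a route into \emph{fragments} at the points where the vehicle is empty, and they replace each fragment by an arc that admits only the start and end times of its optimal schedules. Their Theorem~1 describes these times. Their Theorem~2, the main result behind their labeling algorithm, states that the replacement preserves feasibility.

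This paper contributes the following:
\begin{itemize}
\item \textbf{From a proof perspective:} We derive both theorems, with no additional assumption, from one explicit map on schedules (Lemma~\ref{clip}). The only other ingredient is a short calculation of the data of the arc (Lemma~\ref{closed}). No result from the literature is needed.
\item \textbf{From a model perspective:} We describe each arc by one maximum and one minimum over the time windows of the fragment. We also verify that every traversal of the arc is realized by an optimal schedule that respects the ride time limits.
\end{itemize}

Section~\ref{review} discusses earlier work, and Section~\ref{description} fixes the model. Section~\ref{method} contains the proofs. Section~\ref{conclusion} concludes.

\section{Literature Review}\label{review}

Our argument draws on two lines of work: the timing of a fixed route, and the decomposition of routes into fragments.

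\subsection{Related Literature of Route Scheduling}

The earliest start, latest start, and minimum duration of a sequence with time windows are classical quantities; see \cite{savelsbergh1992} and the survey of \cite{vidal2015}. Lemma~\ref{closed} expresses them in the form needed here, and we do not regard its formulas as new. With ride time limits, \cite{firat2011} reduce feasibility testing to a shortest path problem. \cite{bongiovanni2022} write a schedule in terms of cumulative waiting times and express the excess ride time as a load-weighted sum of waiting times. Our change of variables is theirs, up to an additive constant.

\subsection{Related Literature of Fragments}

\cite{rist2021} formulate the DARP with fragments and study their extreme schedules. \cite{su2023} bring fragments to the E-ADARP and prove, by shifting parts of a schedule, that the minimum excess user ride time is additive over the fragments of a feasible route. \cite{su2024} introduce the reduction to arcs. They prove their Theorem~1 by two arguments by contradiction, one for each end of the fragment. Each follows a strict inequality from node to node, locates a block of nodes, and shifts that block. Their Theorem~2 then requires a further lemma with three cases. The reduction is reused for the bi-objective problem by \cite{su2025}, and \cite{zhao2026} rely on precomputed fragment costs in discretized formulations.

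\subsection{Conclusion and Motivation}

The theorems below are due to \cite{su2024}, and their additivity statement is due to \cite{su2023}. We know of no proof of the reduction other than the original one. What we add is the observation that all the required shifts can be made at once by clipping. That clipping is monotone and does not increase distances is, of course, a standard fact.

\section{The E-ADARP Description}\label{description}

This section recalls the part of the model that concerns a single route.

\subsection{Notation and Problem Statement}

The graph $G$ consists of depots, recharging stations, pickup nodes, and drop-off nodes. Node $i$ has a time window $[e_i,l_i]$ and a service duration $s_i$. Arc $(i,j)$ has a travel time $t_{i,j}$ and a battery consumption $h_{i,j}\geq0$. Energy is measured in units of recharging time, and $H$ is the battery capacity. A request is a pair $(p,d)$ of a pickup and a drop-off node, with maximum ride time $M_p$.

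A \emph{route} is a path from an origin depot to a destination depot that meets the requirements not involving time or energy. These are pairing, precedence, vehicle capacity, the limits on repeated visits, and the rule that only an empty vehicle may visit a station.

\subsection{Constraints and Objective}

A \emph{schedule} gives a service start time $T_i$ to each visit and a recharging duration $E_i\geq0$ to each station visit; elsewhere $E_i=0$. It is feasible if:
\begin{itemize}
\item[1)] $e_i\leq T_i\leq l_i$ at every visit;
\item[2)] $T_i+s_i+E_i+t_{i,j}\leq T_j$ whenever $j$ directly follows $i$;
\item[3)] $T_d-T_p-s_p\leq M_p$ for every request $(p,d)$ served;
\item[4)] the battery level stays between $0$ and $H$ and ends at $\gamma H$ or more, for a given ratio $\gamma$. The level starts from a given value, falls by $h_{i,j}$ on arc $(i,j)$, and rises by $E_i$ at station $i$.
\end{itemize}
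A route is feasible if it has a feasible schedule. The \emph{excess user ride time} of a schedule is $\sum_{(p,d)}(T_d-T_p-s_p-t_{p,d})$. The other part of the objective, the total travel time, does not depend on the schedule.

\section{Reduction of Fragments to Arcs}\label{method}

Section~\ref{representation} changes variables. Section~\ref{scheduling} treats a single fragment, and Section~\ref{graph} treats a whole route.

\subsection{Representation of Schedules}\label{representation}

\begin{definition}[Fragment]
A fragment $\F=(1,\dots,m)$ is a sequence of pickup and drop-off nodes such that the vehicle is empty before node $1$ and after node $m$, and is nonempty on every arc in between. A schedule of $\F$ is \emph{feasible} if it satisfies 1)--3) on $\F$. It is \emph{optimal} if it has minimum excess user ride time among the feasible ones.
\end{definition}

Every route splits uniquely into depots, stations, and fragments. Until Section~\ref{graph}, we fix a fragment $\F$ that has a feasible schedule. Put $\tau_i=\sum_{j<i}(s_j+t_{j,j+1})$, and define the \emph{shifted} times and windows
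\[
x_i=T_i-\tau_i,\qquad a_i=e_i-\tau_i,\qquad b_i=l_i-\tau_i .
\]
Constraints 1)--3) become
\begin{equation}\label{feas}
a_i\leq x_i\leq b_i,\qquad x_1\leq\dots\leq x_m,\qquad x_d-x_p\leq r_p ,
\end{equation}
where $r_p=M_p+s_p-(\tau_d-\tau_p)$. Up to a constant, the excess user ride time is
\begin{equation}\label{cost}
\sum_{(p,d)}(x_d-x_p)=\sum_{i<m}n_i\,(x_{i+1}-x_i),
\end{equation}
where $n_i\geq1$ counts the requests on board on arc $(i,i+1)$. Two numbers will describe the fragment:
\[
a=\max_i a_i,\qquad b=\min_i b_i .
\]

\subsection{Abstracting Fragments to Arcs}\label{scheduling}

\paragraph{\textbf{Construction of $\B^l$ and $\B^e$}}
\cite{su2024} define the latest and earliest vehicle-waiting-time optimal schedules as follows. Start with $\B^l_1=l_1$. For $k=2,\dots,m$, let $Arr_k=\B^l_{k-1}+s_{k-1}+t_{k-1,k}$.
\begin{enumerate}
\item If $Arr_k\leq l_k$, set $\B^l_k=\max\{e_k,Arr_k\}$.
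\item Otherwise, subtract $Arr_k-l_k$ from $\B^l_1,\dots,\B^l_{k-1}$ and set $\B^l_k=l_k$. The construction fails if some $\B^l_i$ thereby falls below $e_i$.
\end{enumerate}
Finally, set $\B^e_i=\B^l_i-\min_j(\B^l_j-e_j)$. We call a pair of start and end times \emph{admissible} if it has the form
\begin{equation}\label{pair}
(\B^l_1-\delta,\ \B^l_m-\delta),\qquad 0\leq\delta\leq\B^l_1-\B^e_1 .
\end{equation}

\begin{lemma}\label{closed}
The construction does not fail. In shifted time, $\B^l$ runs from $b$ to $\max\{a,b\}$, and $\B^e$ runs from $\min\{a,b\}$ to $a$. Hence the admissible pairs are, in shifted time, the pairs $(u,v)$ with
\begin{equation}\label{adm}
\min\{a,b\}\leq u\leq b,\qquad v=\max\{u,a\}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{closed}]
Let $\alpha_k=\max_{j\leq k}a_j$ and $\beta_k=\min_{j\leq k}b_j$. Any solution of \eqref{feas} gives $\alpha_k\leq x_k\leq b_k$. We claim that after step $k$ the shifted entries of $\B^l$ are
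\[
z_i=\max\{\beta_k,\alpha_i\},\qquad i\leq k .
\]
This holds for $k=1$. At step $k$, the shifted arrival time is $z_{k-1}$. If $\beta_{k-1}\leq b_k$, then $\beta_k=\beta_{k-1}$ and $z_{k-1}\leq b_k$, so rule 1 appends $\max\{a_k,z_{k-1}\}=\max\{\beta_k,\alpha_k\}$. Otherwise $\beta_{k-1}>b_k=\beta_k\geq\alpha_k$. All earlier entries then equal $\beta_{k-1}$, and rule 2 makes all $k$ entries equal to $\beta_k$, without failure. This proves the claim.

At the end, $z_1=b$, because $a_1\leq\alpha_k\leq b_k$ for all $k$, and $z_m=\max\{a,b\}$. Moreover $z_i-a_i\geq\max\{b-a,0\}$, with equality when $a_i=a$. Thus $\B^e$ is $\B^l$ lowered by $\max\{b-a,0\}$, which gives the remaining assertions.
\end{proof}

\paragraph{\textbf{Clipping a Schedule}}
The next lemma is the core of the proof.

\begin{lemma}\label{clip}
Let $x$ be a feasible shifted schedule of $\F$, and put
\[
u=\max\{x_1,\min\{a,b\}\},\qquad v=\max\{u,a\},\qquad y_i=\min\{\max\{x_i,u\},v\}.
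\]
Then $(u,v)$ is admissible and $x_1\leq u\leq v\leq x_m$. The schedule $y$ is feasible, and
\begin{equation}\label{contract}
0\leq y_j-y_i\leq x_j-x_i\qquad\text{for all } i\leq j .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{clip}]
Since $x_1\leq x_i\leq b_i$ and $a_i\leq x_i\leq x_m$ for all $i$, we have $x_1\leq b$ and $a\leq x_m$. Hence $u\leq b$, so \eqref{adm} holds, and $v=\max\{x_1,a\}\leq x_m$. Clipping to $[u,v]$ preserves order and does not increase distances. This is \eqref{contract}, and it gives the last two constraints in \eqref{feas}. The first follows from $a\leq v$ and $u\leq b$:
\[
a_i\leq\min\{x_i,v\}\leq y_i\leq\max\{x_i,u\}\leq b_i . \qedhere
\]
\end{proof}

\begin{exmp}
Take $\F=(1+,2+,1-,2-)$ with service durations $1$, travel times $9$, and time windows $[0,10]$, $[0,60]$, $[50,70]$, $[0,100]$. Let the maximum ride times of requests $1$ and $2$ be $60$ and $30$. Then $\tau=(0,10,20,30)$, $a=30$, and $b=10$. The feasible schedule $(5,38,55,68)$ has $x=(5,28,35,38)$. Clipping to $[10,30]$ gives $y=(10,28,30,30)$, that is, the schedule $(10,38,50,60)$. The two ride times fall from $49$ and $29$ to $39$ and $21$.

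Here $\B^l=\B^e=(10,20,50,60)$ violates the ride time limit of request $2$. So these two schedules supply the correct start and end times, but need not be feasible themselves.
\end{exmp}

We can now prove Theorem~1 of \cite{su2024}, together with its converse.

\begin{theorem}\label{thm:fragment}
For every optimal schedule $\A$ of $\F$, there are $\delta^e,\delta^l\geq0$ such that
\[
(\A_1,\A_m)=(\B^e_1+\delta^e,\ \B^e_m+\delta^e)=(\B^l_1-\delta^l,\ \B^l_m-\delta^l).
\]
Equivalently, $(\A_1,\A_m)$ is admissible. Conversely, every admissible pair consists of the start and end times of some optimal schedule.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:fragment}]
The two formulations agree because $\B^e$ is a translate of $\B^l$. Let $x$ be optimal, and clip it to $y$. By \eqref{contract}, no increment of $y$ exceeds the corresponding increment of $x$. All weights in \eqref{cost} are positive, so optimality forces the increments to be equal. Therefore $x_m-x_1=y_m-y_1\leq v-u$. Since $x_1\leq u$ and $v\leq x_m$, we get $(x_1,x_m)=(u,v)$, which is admissible.

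For the converse, an optimal schedule $x$ exists by compactness. If $a\geq b$, then \eqref{adm} allows only one pair, and $x$ attains it. If $a<b$, the admissible pairs are $(u,u)$ with $a\leq u\leq b$. The constant vector $(u,\dots,u)$ satisfies \eqref{feas}, since $0\leq x_d-x_p\leq r_p$. It gives \eqref{cost} the value $0$, so it is optimal.
\end{proof}

\subsection{Routes on the Sparser Graph}\label{graph}

The graph $G_{sp}$ of \cite{su2024} contains one arc for each fragment that has a feasible schedule, respects the vehicle capacity, and can be driven on a full battery. Every fragment of a feasible route passes these tests. The arc of $\F$ joins its own copies of nodes $1$ and $m$, and has:
\begin{enumerate}
\item time windows $[\B^e_1,\B^l_1]$ and $[\B^e_m,\B^l_m]$ at its two ends;
\item duration $t'=\B^l_m-\B^l_1$, so that the constraint on the arc is $T_1+t'\leq T_m$;
\item battery consumption $\sum_{i<m}h_{i,i+1}$.
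\end{enumerate}
The links between fragments, stations, and depots keep their data and constraints from $G$.\footnote{\cite{su2024} do not list links between two stations, and they omit links that cannot be used feasibly. The proof applies to every route that has a counterpart in $G_{sp}$, whether or not links between stations are included.} No ride time constraints remain. Replacing the fragments of a route $\R$ by their arcs gives the corresponding route $\R_{sp}$.

The first assertion below is Theorem~2 of \cite{su2024}, and the second is Theorem~1 of \cite{su2023}.

\begin{theorem}\label{thm:route}
A route $\R$ on $G$ is feasible if and only if the corresponding route $\R_{sp}$ on $G_{sp}$ is feasible. In that case, the minimum excess user ride time of $\R$ is the sum of the minima of its fragments.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:route}]
In both directions, we keep all recharging durations and all times at depots and stations. The two routes then have the same battery levels at their common nodes. Inside a fragment, the level lies between its values at the two ends. Thus constraint 4) holds for one route exactly when it holds for the other.

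Each request lies within one fragment, so a fragment is tied to the rest of the route only by constraint 2) on its entering and leaving links. These constraints remain valid if any number of fragments start later or end earlier.

Given a feasible schedule of $\R$, apply Lemma~\ref{clip} to each fragment. We obtain an admissible pair that starts no earlier and ends no later than the fragment did. By \eqref{pair}, its two times lie in the windows of the arc and differ by $t'$. Hence $\R_{sp}$ is feasible.

Given a feasible schedule of $\R_{sp}$, lower $T_m$ to $T_1+t'$ on each fragment arc. The pair $(T_1,T_m)$ is now admissible, so Theorem~\ref{thm:fragment} extends it to an optimal schedule of the fragment. Together these form a feasible schedule of $\R$. It is optimal on every fragment at once, which proves the second assertion.
\end{proof}

\section{Conclusion and Extensions}\label{conclusion}

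This paper has derived the fragment-to-arc reduction from one operation. In shifted time, a feasible schedule is a nondecreasing sequence, and the ride time limits are upper bounds on its differences. Clipping it to an interval $[u,v]$ with $u\leq b$ and $v\geq a$ keeps it feasible and increases no difference. Theorem~\ref{thm:fragment} is the case of equality. Theorem~\ref{thm:route} follows because the interval can be chosen inside $[x_1,x_m]$.

The proof uses only the positivity of the weights in \eqref{cost}, so it also covers any positively weighted sum of excess ride times. It does not cover minimum ride times or recharging with users on board, since clipping may remove time that these features require.

\begin{thebibliography}{10}

\bibitem[Bongiovanni et~al.(2022)]{bongiovanni2022}
Bongiovanni, C., Geroliminis, N., \& Kaspi, M. (2022). A ride time-oriented scheduling algorithm for dial-a-ride problems. arXiv:2211.07347.

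\bibitem[Bongiovanni et~al.(2019)]{bongiovanni2019}
Bongiovanni, C., Kaspi, M., \& Geroliminis, N. (2019). The electric autonomous dial-a-ride problem. \textit{Transportation Research Part B}, 122, 436--456.

\bibitem[Firat \& Woeginger(2011)]{firat2011}
Firat, M., \& Woeginger, G.~J. (2011). Analysis of the dial-a-ride problem of Hunsaker and Savelsbergh. \textit{Operations Research Letters}, 39, 32--35.

\bibitem[Rist \& Forbes(2021)]{rist2021}
Rist, Y., \& Forbes, M.~A. (2021). A new formulation for the dial-a-ride problem. \textit{Transportation Science}, 55, 1113--1135.

\bibitem[Savelsbergh(1992)]{savelsbergh1992}
Savelsbergh, M.~W.~P. (1992). The vehicle routing problem with time windows: Minimizing route duration. \textit{ORSA Journal on Computing}, 4, 146--154.

\bibitem[Su et~al.(2024)]{su2024}
Su, Y., Dupin, N., Parragh, S.~N., \& Puchinger, J. (2024). A branch-and-price algorithm for the electric autonomous dial-a-ride problem. \textit{Transportation Research Part B}, 186, 103011. Theorem numbers refer to arXiv:2206.13496.

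\bibitem[Su et~al.(2023)]{su2023}
Su, Y., Dupin, N., \& Puchinger, J. (2023). A deterministic annealing local search for the electric autonomous dial-a-ride problem. \textit{European Journal of Operational Research}, 309, 1091--1111.

\bibitem[Su et~al.(2025)]{su2025}
Su, Y., Parragh, S.~N., Dupin, N., \& Puchinger, J. (2025). The bi-objective electric autonomous dial-a-ride problem. arXiv:2512.16605.

\bibitem[Vidal et~al.(2015)]{vidal2015}
Vidal, T., Crainic, T.~G., Gendreau, M., \& Prins, C. (2015). Timing problems and algorithms: Time decisions for sequences of activities. \textit{Networks}, 65, 102--128.

\bibitem[Zhao et~al.(2026)]{zhao2026}
Zhao, B., Abdin, A., \& Puchinger, J. (2026). New formulations and discretization insights for the electric autonomous dial-a-ride problem. arXiv:2601.03282.

\end{thebibliography}

\end{document}
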